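# FAST EXACT SOLUTION OF POLYHEDRAL FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

González and Tidball stabilized Newton's method so that it reaches the fixed point of a polyhedral contraction in finitely many steps. We determine how many evaluations of the operator and its derivative are needed when the contraction factor $1-\rho$ is close to 1. The operator acts on $\mathbb R^n$ with an arbitrary norm and has $\chi$ affine pieces; $\rho$ is known and arithmetic is exact. A randomized Newton algorithm finds the fixed point with $O(\chi\log(2n/\rho)+\chi^2\log 2\chi)$ expected evaluations, and with $O(\chi\log(2n\chi/\rho))$ if the pieces form a convex subdivision. A deterministic version needs $O(\chi\log(2/\rho))$ evaluations plus a term polynomial in $n$ and $\chi$. For $\chi\ge3$ and $\rho\le10^{-3}$, every algorithm needs $\Omega(\chi\log(1/\rho))$ evaluations in the worst case. Our algorithm also converges for every contraction, and quadratically when the derivative is Lipschitz.

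## RESUMEN

Se estudia el número de evaluaciones del operador y de su derivada necesarias para hallar exactamente el punto fijo de una contracción poliédrica de factor conocido $1-\rho$, con $\chi\ge3$ piezas afines y en una norma arbitraria. Para $n$ y $\chi$ fijos y $\rho\to0$, ese número es del orden de $\chi\log(1/\rho)$ en el peor caso. El algoritmo propuesto conserva la convergencia global, y la convergencia cuadrática cuando la derivada es lipschitziana.

## 1. INTRODUCTION

Discretized control problems and games lead to equations $x=Tx$, where $T$ is a contraction of factor $1-\rho$ and is often piecewise affine. For small $\rho$ Picard's iteration is slow, while Newton's method may cycle. González and Tidball [7] combined the two under the control of a merit function. Their algorithms converge from every point, quadratically if $T\in C^1\cap H^{2,\infty}$, and in finitely many steps if $T$ is polyhedral. No bound is given there on that finite number. The purpose of this paper is to replace finiteness by a count of the optimal order as $\rho\to0$.

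Several lines of work come close to this question.

- Fast local convergence and finite termination of nonsmooth Newton methods are classical [5], [12].
- The methods of Katzenelson [11], Fujisawa and Kuh [6], and Eaves and Scarf [4] follow a path from cell to cell. They are given the inequalities that describe the cells.
- For Markov decision problems and turn-based games, Ye [14] and Hansen, Miltersen and Zwick [8] bound the number of policy or strategy iterations independently of the rewards. Their bounds contain a factor $1/\rho$.
- In the Euclidean and maximum norms, an $\varepsilon$-fixed point can be found with $O(n\log(1/\varepsilon))$ evaluations [1], [9]. See [2], [3] for other $\ell_p$ norms, running times and lower bounds. These methods depend on the geometry of the norm, and their cost grows with the precision. They are preferable when $\chi$ is very large and the required precision is moderate.
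- For general smooth contractions in high dimension, derivatives do not improve the worst-case rate of Picard's iteration [10].

Here the norm is arbitrary, the cells are unknown, and the solution must be exact. Our results are the following.

First, we construct an algorithm that keeps the three convergence properties of [7]. For a polyhedral operator with $\chi$ pieces, its number of evaluations is $O(\chi\log(1/\rho))$ plus a term independent of $\rho$ (Theorem 4.3). The bound does not depend on the starting point, on the coefficients of the pieces, or on how thin the cells are. Unlike the algorithms of [7], ours must be given $\rho$.

Second, we prove that the order $\chi\log(1/\rho)$ cannot be lowered, in any dimension or norm, even with randomization (Theorem 5.1). To our knowledge neither bound was known.

We take the monotone safeguard from [7], and the idea of following a ray of residuals, perturbed to avoid corners, from [4], [6], [11]. Lemma 4.1 adapts the elimination argument of [8], [14]. Searching first among the breakpoints of known functions is an idea of Megiddo [13]. The new ingredients are a line search that is expensive only when it discovers a new piece, and a proof that thin unknown cells can be jumped over without cycling.

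## 2. PROBLEM DESCRIPTION

### 2.1 Elements of the Problem.

Let $\|\cdot\|$ be any norm on $\mathbb R^n$. We use the same symbol for the induced operator norm, and $\|\cdot\|_*$ for the dual norm. For a known $\rho\in(0,1)$, assume

$$\|Tx-Tx'\|\le(1-\rho)\|x-x'\|\qquad\forall x,x'.\tag{1}$$

**Problem P:** *Find the point $\bar x$ such that $T\bar x=\bar x$.*

Put $F=I-T$ and $r(x)=\|Fx\|$. The merit function of [7] is $r^2$. By Banach's theorem $F$ is a bijection, and

$$\rho\|x-x'\|\le\|Fx-Fx'\|\le2\|x-x'\|.$$

We write $G=F^{-1}$.

As in [7], let $\Theta(x)$ be the set of limits of derivatives of $T$ at points of differentiability tending to $x$, the point $x$ itself being allowed. This set is nonempty and its elements have norm at most $1-\rho$.

An **evaluation** at $x$ supplies $Tx$ and one matrix $T'(x)\in\Theta(x)$. We say that it *returns* the affine map $x'\mapsto Tx+T'(x)(x'-x)$. Only evaluations are counted, and arithmetic is exact.

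The matrix $A=I-T'(x)$ satisfies $\|A\|\le2$ and $\|A^{-1}\|\le1/\rho$. The **Newton point** of $x$ is $z=x-A^{-1}Fx$. Since $Fz=Tx+T'(x)(z-x)-Tz$, we have

$$r(z)\le2\|z-x\|\le2r(x)/\rho.\tag{2}$$

### 2.2 Polyhedral Operators. Walls and Chambers.

Following [7], $T$ is **polyhedral** if $\mathbb R^n$ is covered by $\chi$ sets $S_q$, on each of which $T$ coincides with an affine map. The sets are arbitrary in the **general case**. We speak of the **convex case** when they are closed and convex, with nonempty and pairwise disjoint interiors; they are then called *cells*.

The *pieces* $T_j$ are those of the affine maps that agree with $T$ on a nonempty open set. There are at most $\chi$ of them and they satisfy (1). The closed sets $\{T=T_j\}$ have a dense union, so they cover $\mathbb R^n$. Put

$$F_j=I-T_j,\qquad G_j=F_j^{-1},\qquad z_j=G_j(0).$$

For the proofs we fix a family of $m\le\chi^2/2$ hyperplanes, called **walls**, in the space of values of $F$.

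- In the general case, for each pair of distinct pieces with $\{G_i=G_j\}\neq\emptyset$, choose a hyperplane $H_{ij}$ containing this set.
- In the convex case, for each pair of sets $Y_q=F(S_q)$, choose a hyperplane separating them.

The components of the complement of the walls are the **chambers**. The algorithm knows neither walls nor chambers.

**Lemma 2.1:**

*(i) On the closure of each chamber $C$, the map $G$ equals some $G_j$. We denote the linear part of the corresponding $F_j$ by $A_C$.*

*(ii) An evaluation at $x$ returns the piece of a chamber whose closure contains $Fx$.*

*(iii) In the convex case, each $Y_q$ is an intersection of closed half-spaces bounded by walls.*

**Proof.** For (iii), let $P$ be the intersection of the separating half-spaces that contain $Y_q$. The interior of $P$ misses every other $Y_{q'}$, so it lies in $Y_q$. Hence $P=Y_q$. Every chamber therefore lies in some $Y_q$, which gives (i) in the convex case.

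In the general case the values $G_j(y)$ are pairwise distinct for $y\in C$. The continuous map $G$ selects one of them, so the index is constant on $C$. This gives (i).

For (ii), suppose that $T$ is differentiable at $x'$ and that $Fx'\in\overline C$. Then $F$ is affine on the convex set $G(\overline C)$, which contains $x'$ and has interior points. Thus $F'(x')=A_C$. There are finitely many chambers, so (ii) follows by passing to the limit. ∎

In particular, if $T_j$ is returned at $x$, then the Newton point of $x$ is $z_j$.

## 3. THE ALGORITHM AND ITS CONVERGENCE

### 3.0 Preliminary Discussion.

It is not enough to take Newton's step when it reduces $r$ and Picard's step otherwise. Let $n=1$ and $\rho<1/2$, and let $T$ be the odd function equal to $(1-\rho)\max(x-1,0)$ for $x\ge0$. Start at $a=(1-\rho)/\rho$.

Every $x\in(1,a]$ has Newton point $-a$, and $r(-a)=r(a)\ge r(x)$. Each Picard step has length less than 2. So at least $1/(2\rho)-1$ steps are taken, although $T$ has only three pieces.

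We therefore add a third source of points, which follows approximately the curve $t\mapsto G(ty_0)$ for a suitable vector $y_0$.

### 3.1 The Line Search.

The data are an evaluated point $x$, a number $h>0$, and a list $\mathcal L$ of $p$ affine maps. With $y=Fx$ and $A=I-T'(x)$, put

$$x(t)=x-(1-t)A^{-1}y,\qquad e(t)=\|F(x(t))-ty\|,\qquad 0\le t\le1.$$

Then $e(1)=0$, and $e(0)$ is the residual of the Newton point. We assume $e(0)>2h$.

The vector $F(x(t))-ty$ is the difference at $x(t)$ between the map returned at $x$ and $T$. Hence $e$ has Lipschitz constant at most $2\|y\|/\rho$.

For $S\in\mathcal L$, the convex function

$$e_S(t)=\|x(t)-S(x(t))-ty\|$$

is known without evaluating $T$. If the evaluation at $x(t)$ returns $S$, then $e(t)=e_S(t)$.

**Procedure LS**

**Step 1:** Set $h_i=h\,(1+i/(p+1))$ for $0\le i\le p+1$. The *nodes* are $0$, $1$, and the endpoints of the intervals $\{t: e_S(t)\le h_i\}$, for all $S\in\mathcal L$ and all $i$. Set $t^-=0$, $t^+=1$.

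**Step 2:** While there are nodes in $(t^-,t^+)$, evaluate $T$ at $x(t)$ for a median one, $t$. If $h\le e(t)\le2h$, return $t$. If $e(t)>2h$, set $t^-=t$; otherwise set $t^+=t$.

**Step 3:** Choose $i\in\{1,\dots,p+1\}$ such that no $e_S$ takes a value in $(h_{i-1},h_i]$ on $(t^-,t^+)$. Bisect $[t^-,t^+]$, keeping $e(t^-)>h_i$ and $e(t^+)\le h_{i-1}$, until a midpoint $t$ has $e(t)\in(h_{i-1},h_i]$. Return $t$.

**Lemma 3.1:** *LS returns $t\in(0,1)$ with $h\le e(t)\le2h$. Step 2 makes $O(\log(p+2))$ evaluations. If Step 3 is reached, it makes at most*

$$1+\log_2\frac{2(p+1)\|y\|}{\rho h}$$

*evaluations, and the last of them returns a map that is not in $\mathcal L$.*

**Proof.** There are at most $2p(p+2)+2$ nodes, which gives the bound for Step 2.

When Step 3 begins, $(t^-,t^+)$ contains no node. On this interval each $e_S$ therefore meets at most one of the $p+1$ windows $(h_{i-1},h_i]$, so a free window exists.

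During the bisection $e(t^-)-e(t^+)>h/(p+1)$. By the Lipschitz bound, $t^+-t^->\rho h/(2(p+1)\|y\|)$, which limits the number of bisections. At the final point $e(t)\ne e_S(t)$ for every $S\in\mathcal L$. ∎

### 3.2 Sweeps and Rounds.

A **sweep** has as data a base point $\hat x$ with $s=r(\hat x)>0$, a vector $u$ with $\|u\|\le1$, an integer $\Lambda\ge2$, and a number $\theta\in(0,1]$. Put

$$\delta=2^{-17}\rho^6\theta^4\Lambda^{-3}.\tag{3}$$

**Sweep**

**Step 0:** Set $k=0$ and evaluate $T$ at $x_0=\hat x+su/4$.

**Step 1:** Evaluate $T$ at the Newton point $z$ of $x_k$. If $r(z)\le\rho s/5$, end with *success*.

**Step 2:** Apply LS at $x_k$ with $h=\delta s$. The list $\mathcal L$ consists of all distinct maps returned so far, in this sweep and the earlier ones. Call the result $t_k$ and set $x_{k+1}=x_k(t_k)$.

**Step 3:** Increase $k$ by one. If $k=\Lambda$, end with *failure*; otherwise go to Step 1.

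A pass starting at Step 1 is a **move**. It *uses* the map returned at $x_k$, and it is *complete* if it includes Step 2.

Write $y_k=Fx_k$, $\lambda_0=1$ and $\lambda_{k+1}=t_k\lambda_k$. Since $\|y_{k+1}-t_ky_k\|\le2\delta s$, every sweep satisfies

$$\|y_0\|\le\tfrac32s,\qquad\|y_k-\lambda_ky_0\|\le2\Lambda\delta s,\qquad\|y_k\|\le2s.\tag{4}$$

Sweeps are grouped in **rounds**. The base point of a round is the current iterate of Algorithm A3 below. A round ends at its first successful sweep, and it is then called successful. There are two versions.

**Random version.** A round consists of one sweep, with $u$ uniformly distributed in the unit ball and

$$\Lambda=2+(\text{number of moves made so far}),\qquad\theta=\frac{\rho}{n\Lambda^9}.$$

**Deterministic version.** Fix an Auerbach basis $b_1,\dots,b_n$, that is, a basis of unit vectors whose coordinate functionals have norm 1. Such a basis exists for every norm; for $\ell_p$ norms it is the standard basis. Initially $\Lambda=2$, and $\Lambda$ is doubled after each unsuccessful round. Put

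$$Q=n\Lambda^3,\qquad\theta=\frac{\rho}{4n^2(4Q)^n}.$$

A round tries in turn the vectors

$$u(\omega)=\frac1n\sum_{i=1}^n\omega^ib_i,\qquad\omega=\frac1Q,\frac2Q,\dots,1.$$

We call $\Pi$ the process that executes one round after another. It is suspended after each evaluation.

### 3.3 Algorithm A3. Definition and Properties.

**Algorithm A3**

**Step 0:** Choose $x^0$, evaluate $T$ there, and set $\nu=0$.

**Step 1:** If $r(x^\nu)=0$, stop. Otherwise evaluate $T$ at the Newton point $z$ of $x^\nu$.

**Step 2:** If $r(z)\le r(x^\nu)/2$, set $x^{\nu+1}=z$ and go to Step 4.

**Step 3:** Evaluate $T$ at $Tx^\nu$. Resume $\Pi$ for one evaluation, at a point $w$. Let $x^{\nu+1}$ minimize $r$ among $z$, $Tx^\nu$ and $w$.

**Step 4:** Increase $\nu$ by one and go to Step 1.

An iteration makes at most three evaluations.

**Theorem 3.1:** *Under (1), both versions of A3 satisfy*

$$r(x^{\nu+1})\le(1-\rho/2)\,r(x^\nu).$$

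*Hence A3 stops at $\bar x$ or converges to it, from every starting point.*

**Proof.** We have $r(Tx)\le(1-\rho)r(x)$ and $\max(1/2,1-\rho)\le1-\rho/2$. Also $\|x-\bar x\|\le r(x)/\rho$. ∎

By construction, the residual of the current iterate is at most that of every point evaluated in earlier iterations.

## 4. SPECIAL CASES

### 4.1 Quadratic Convergence.

**Theorem 4.1:** *If $T$ is differentiable and $T'$ has Lipschitz constant $L$, then for all large $\nu$*

$$\|x^{\nu+1}-\bar x\|\le\frac{L}{2\rho}\|x^\nu-\bar x\|^2.$$

**Proof.** By Taylor's formula, the Newton point $z$ of $x$ satisfies

$$r(z)\le\frac{L}{2\rho^2}\,r(x)^2,\qquad\|z-\bar x\|\le\frac L{2\rho}\|x-\bar x\|^2.$$

By Theorem 3.1, eventually $Lr(x^\nu)\le\rho^2$. From then on Step 2 accepts every Newton point. ∎

### 4.2 Convergence in a Finite Number of Steps.

In the rest of Section 4, $T$ is polyhedral. We begin with a bound valid for every outcome of the random choices.

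**Theorem 4.2:** *A3 stops at $\bar x$ after at most $\chi\left(2+\frac2\rho\ln\frac2\rho\right)$ iterations.*

**Proof.** Suppose that $T_j$ is returned at $x^{\nu_1}$ and at a later iterate $x^\nu\ne\bar x$. Then $0<r(x^{\nu_1+1})\le r(z_j)$. By (2) and Theorem 3.1,

$$r(z_j)\le\tfrac2\rho(1-\rho/2)^{\nu-\nu_1-1}r(z_j).$$

Thus $\nu-\nu_1\le1+\frac2\rho\ln\frac2\rho$. Sum over the pieces. ∎

Our main result removes the factor $1/\rho$.

**Theorem 4.3:** *There is an absolute constant $C$ with the following property. Let $T$ satisfy (1) in any norm on $\mathbb R^n$ and be polyhedral with $\chi$ sets. Let $E$ be the number of evaluations that A3 makes, from any starting point, until it stops at $\bar x$.*

*(a) For the random version, in the general case,*

$$\mathbb E\,E\le C\left(\chi\log\frac{2n}\rho+\chi^2\log2\chi\right).$$

*(b) For the random version, in the convex case,*

$$\mathbb E\,E\le C\,\chi\log\frac{2n\chi}\rho.$$

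*(c) For the deterministic version, in the general case,*

$$E\le C\left(\chi\log\frac2\rho+n\chi^9\log2n\chi\right).$$

The proof occupies Sections 4.3–4.5. A round interrupted because A3 stops will be counted as though it had been finished.

### 4.3 Reduction to the Number of Moves.

**Lemma 4.1:** *A piece is used in at most two successful rounds.*

**Proof.** Suppose that $T_j$ is used in three successful rounds, with base residuals $s_1,s_2,s_3$ in this order. The point $z_j$ is evaluated in the first, so $0<s_2\le r(z_j)$. The second is successful, so $s_3\le\rho s_2/5$. Applying (2) and (4) in the third gives

$$r(z_j)\le4s_3/\rho\le\tfrac45r(z_j),$$

a contradiction. ∎

**Lemma 4.2:** *If $\Pi$ makes at most $M$ moves, all with $\delta\ge\delta_0$, then*

$$E=O\left((M+1)\log2\chi+\chi\log\frac{2\chi}{\rho\delta_0}\right).\tag{5}$$

**Proof.** The Newton points accepted in Step 2 of A3 are distinct and belong to $\{z_j\}$. There are thus at most $\chi$ of them. Every other iteration contains one evaluation of $\Pi$.

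The list $\mathcal L$ has at most $\chi$ elements. By Lemma 3.1, a move costs $O(\log2\chi)$ evaluations apart from Step 3 of LS. Each execution of that step enlarges $\mathcal L$, so it occurs at most $\chi$ times in the whole run. By (4), it costs $O(\log(2\chi/(\rho\delta_0)))$ evaluations each time. ∎

### 4.4 Regular Sweeps.

Fix a sweep and divide all lengths by $s$, so that $s=1$. Write each wall as $H=\{\phi_H=c_H\}$, with $\phi_H$ linear and $\|\phi_H\|_*=1$.

Let $\Psi$ consist of the functionals $\phi_H$ and, for each pair of walls, the functional $c_{H'}\phi_H-c_H\phi_{H'}$. Then $|\Psi|\le m^2\le\chi^4/4$. The sweep is **regular** if

$$|\psi(y_0)|\ge\theta\|\psi\|_*\qquad\forall\psi\in\Psi.\tag{6}$$

Throughout this subsection the sweep is regular and $\Lambda\ge\chi$. We choose signs so that $\phi_H(y_0)\ge\theta$ for all walls. Put

$$\tau=2\Lambda\delta,\qquad\sigma=\frac{2\tau}\theta,\qquad R=\frac{5\sigma}\rho=\frac{20\Lambda\delta}{\rho\theta}.$$

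By (3), $\tau\le R\le\rho^2\theta/40$.

If move $k$ is complete, its Newton point has residual greater than $\rho/5$. So $\|y_k\|>\rho^2/10$ by (2). Using (4), we obtain for every complete move and every wall

$$\lambda_k\ge\frac{\rho^2}{20},\qquad R\le\frac{\lambda_k\theta}2,\qquad\|y_k\|\le2\lambda_k,\qquad\phi_H(y_k)\ge\frac\theta4\|y_k\|>0.\tag{7}$$

A complete move is **short** if $\lambda_k-\lambda_{k+1}\le\sigma$. Its *trace* is the curve $\gamma_k(t)=F(x_k(t))$, run from $t=1$ down to $t=t_k$. It leads from $y_k$ to $y_{k+1}$.

**Lemma 4.3:** *Let $\Gamma$ be the concatenation of the traces of consecutive short moves, and let $H$ be a wall. Then $\phi_H-c_H$ vanishes at no more than one parameter value of $\Gamma$. If it does vanish, it is negative afterwards.*

**Proof.** It suffices to show that $\phi_H$ decreases strictly along the trace of every short move that meets $H$. Fix such a move and write $\lambda=\lambda_k$, $y=y_k$, $A=I-T'(x_k)$, $\phi=\phi_H$, $c=c_H$.

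By (7), for $t\in[t_k,1]$,

$$\|x_k(t)-x_k\|\le(1-t_k)\,2\lambda/\rho\le2\sigma/\rho.$$

The trace therefore stays within $4\sigma/\rho+\tau<R$ of $\lambda y_0$. Let $U$ be the open ball of center $\lambda y_0$ and radius $R$.

*The walls that meet $U$ are almost parallel.* Let $H'=\{\phi'=c'\}$ be another wall meeting $U$. Both $|\lambda\phi(y_0)-c|$ and $|\lambda\phi'(y_0)-c'|$ are less than $R$. By (7), $c$ and $c'$ lie in $[\lambda\theta/2,\,2\lambda]$. For $\psi=c'\phi-c\phi'$ we have

$$\lambda\psi(y_0)=c'(\lambda\phi(y_0)-c)-c(\lambda\phi'(y_0)-c').$$

Hence $|\psi(y_0)|\le4R$, and (6) gives $\|\psi\|_*\le4R/\theta$. For $v\in\ker\phi$ it follows that

$$|\phi'(v)|=\frac{|\psi(v)|}{c}\le\frac{160R}{\rho^2\theta^2}\|v\|.\tag{8}$$

This inequality is trivial for $H'=H$.

*The derivatives of $G$ in $U$ almost agree on $\ker\phi$.* Let $C$ be a chamber meeting $U$. By Lemma 2.1(ii), $A=A_{C_0}$ for a chamber $C_0$ that also meets $U$. Join $C_0\cap U$ to $C\cap U$ by a segment that crosses the walls one at a time. It crosses at most $m$ of them.

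Since $G$ is continuous, its derivative jumps across $H'$ by a map $v\mapsto\phi'(v)w$, where $\|w\|\le2/\rho$. Summing the jumps and using (8), we get

$$\|(A_C^{-1}-A^{-1})v\|\le\zeta\|v\|\quad(v\in\ker\phi),\qquad\zeta=\frac{320\,mR}{\rho^3\theta^2}.$$

For $W=A_CA^{-1}$ this gives

$$\|Wv-v\|\le2\zeta\|v\|\qquad(v\in\ker\phi).\tag{9}$$

*The direction of crossing is preserved.* We claim that $\phi(Wy)>0$. For $\alpha\in[0,1]$ put

$$W_\alpha=(1-\alpha)I+\alpha W=\big((1-\alpha)A+\alpha A_C\big)A^{-1}.$$

The first factor on the right is the identity minus a matrix of norm at most $1-\rho$. Hence $\|W_\alpha\|\le2/\rho$ and $\|W_\alpha^{-1}\|\le2/\rho$.

Suppose that $\phi(Wy)\le0$. Since $\phi(y)>0$, there is an $\alpha$ with $v=W_\alpha y\in\ker\phi$. Then $W_\alpha(y-v)=\alpha(v-Wv)$, and (9) yields

$$\phi(y)=\phi(y-v)\le\frac{8\zeta}{\rho^2}\|y\|.$$

On the other hand, (3) and $m\le\Lambda^2/2$ give

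$$\frac{8\zeta}{\rho^2}=\frac{51200\,m\Lambda\delta}{\rho^6\theta^3}\le\frac{25600}{2^{17}}\,\theta<\frac\theta4.$$

This contradicts (7), and the claim is proved.

Finally, $\gamma_k$ is piecewise affine. On each of its segments, its derivative in $t$ is $A_CA^{-1}y$ for a chamber $C$ meeting $U$. So $\phi\circ\gamma_k$ increases strictly with $t$, and the trace is run with $t$ decreasing. ∎

In the convex case we say that a move uses the cell $S_q$ if the chamber given by Lemma 2.1(ii) at $x_k$ lies in $Y_q$. If several chambers are possible, we fix one.

**Lemma 4.4:** *In a regular sweep with $\Lambda\ge\chi$, each piece is used at most $3\chi$ times in the general case. Each cell is used at most twice in the convex case.*

**Proof.** For a wall $H$ put

$$\lambda_H=\frac{c_H}{\phi_H(y_0)},\qquad J_H=\left[\lambda_H-\frac\sigma2,\ \lambda_H+\frac\sigma2\right].$$

Since $\tau/\theta=\sigma/2$, (4) shows that for $0\le t\le1$

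$$ty_k\in H\ \Longrightarrow\ t\lambda_k\in J_H.\tag{10}$$

A complete move with $\lambda_k,\lambda_{k+1}\in J_H$ is short. Note also that if move $k$ uses $T_j$, then $x_k(t)=G_j(ty_k)$. So the function $e$ of its line search vanishes at $t$ exactly when $G(ty_k)=G_j(ty_k)$.

*General case.* Let a complete move $k$ use $T_j$. Let $t^*$ be the least number such that $e=0$ on $[t^*,1]$. Then $t^*>t_k$, because $e(t_k)>0$.

Arbitrarily close to $t^*y_k$, the map $G$ is given by a piece other than $G_j$. By continuity, $\gamma_k(t^*)=t^*y_k$ lies on a wall $H_{ij}$. Charge the move to that wall.

If move $k$ is charged to $H$, then $[\lambda_{k+1},\lambda_k]$ meets $J_H$ by (10). The complete moves with this property are consecutive, and all except the first and the last are short. By Lemma 4.3, at most one of these intermediate moves is charged to $H$. Here we use $t^*\in(t_k,1]$, so that different moves give different parameter values.

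Each wall is therefore charged at most three times. There are at most $\chi-1$ walls $H_{ij}$ for a given $j$, and at most one move is not complete. This gives the bound $3\chi$.

*Convex case.* Let a complete move $k$ use $S_q$, and let $t^*$ be the least $t\in[0,1]$ with $ty_k\in Y_q$. Since $e=0$ on $[t^*,1]$, we have $t^*>t_k$. By Lemma 2.1(iii) and (7), there is a wall $H$ such that

$$\gamma_k(t^*)=t^*y_k\in H,\qquad Y_q\subset\{\phi_H\ge c_H\}.\tag{11}$$

Suppose that the cell is used again by moves $l$ and $l'$, with $k<l<l'$. By (10), $\lambda_{k+1}\le\lambda_H+\sigma/2$. Since $y_{l'}\in Y_q$, (4) and (11) give $\lambda_{l'}\ge\lambda_H-\sigma/2$. Thus the moves $k+1,\dots,l'-1$ are all short.

Apply (11) to move $l$. Before its end, its trace meets a wall $H'$ with $Y_q\subset\{\phi_{H'}\ge c_{H'}\}$. By Lemma 4.3, $\phi_{H'}(y_{l'})<c_{H'}$. This contradicts $y_{l'}\in Y_q$. ∎

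Put $N=3\chi^2$ in the general case and $N=2\chi$ in the convex case. Lemmas 4.1 and 4.4 give the following.

**Corollary 4.1:** *Every regular sweep with $\Lambda>N$ is successful. All such sweeps together contain at most $2N$ moves.*

### 4.5 Proof of Theorem 4.3.

Keep the normalization $s=1$, and let $A_j$ be the linear part of $F_j$. If a sweep is not regular, there are a piece $j$ and a nonzero $\psi\in\Psi$, which we scale to norm 1, such that

$$\left|\psi(F_j\hat x)+\tfrac14\psi(A_ju)\right|<\theta.\tag{12}$$

There are at most $\chi^5/4$ pairs $(\psi,j)$, and $\|\psi\circ A_j\|_*\ge\rho$ for each of them.

**Parts (a) and (b).** Let $u$ be uniform in the unit ball and let $\|\xi\|_*=1$. The density $f$ of $\xi(u)$ is at most $n/2$. This is clear for $n=1$. For $n\ge2$, Brunn's concavity theorem says that the even function $f^{1/(n-1)}$ is concave on $[-1,1]$. So $f$ is largest at $0$ and $f(t)\ge f(0)(1-|t|)^{n-1}$. Integration gives $f(0)\le n/2$.

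Each event (12) thus has probability at most $4n\theta/\rho$. Conditionally on the past, a sweep with $\Lambda\ge\chi$ fails to be regular with probability at most

$$\chi^5n\theta/\rho\le\Lambda^{-4}.$$

Fix an integer $K>N$. The parameter $\Lambda$ increases strictly from one sweep to the next. Hence all sweeps with $\Lambda\ge K$ are regular, except on an event of probability at most $\sum_{\Lambda\ge K}\Lambda^{-4}\le K^{-3}$.

By the definition of $\Lambda$, the sweeps with $\Lambda<K$ contain at most $2K$ moves in total. Outside the exceptional event, the other sweeps contain at most $2N$ moves, by Corollary 4.1. There are then at most $4K$ moves, and $\log(1/\delta)=O(\log(nK/\rho))$ in all of them.

By (5), with probability at least $1-K^{-3}$,

$$E=O\big(K\log2\chi+\chi\log(nK/\rho)\big).$$

Apply this with $K=2^i(N+1)$, $i\ge0$, and sum over $i$. We obtain

$$\mathbb E\,E=O\big(N\log2\chi+\chi\log(nN/\rho)\big).$$

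The two values of $N$ give (a) and (b).

**Part (c).** For $u=u(\omega)$, the expression inside the absolute value in (12) is a polynomial in $\omega$ of degree at most $n$. The Auerbach property gives $\|\xi\|_*\le\sum_i|\xi(b_i)|$ for every functional $\xi$. So one coefficient of this polynomial has modulus at least $\rho/(4n^2)$.

Suppose that (12) holds at $n+1$ of the $Q$ values of $\omega$. These values lie in $[0,1]$ and are at least $1/Q$ apart, so the coefficients of their Lagrange polynomials have modulus at most $(2Q)^n$. Every coefficient of our polynomial then has modulus less than

$$(n+1)(2Q)^n\theta\le\rho/(4n^2),$$

a contradiction.

Each pair $(\psi,j)$ thus excludes at most $n$ values of $\omega$. If $\Lambda>3\chi^2$, then $n\chi^5/4<Q$. Some value of $\omega$ gives a regular sweep, and the round is successful by Corollary 4.1.

Consequently $\Lambda\le6\chi^2$ throughout, and $O(\log2\chi)$ rounds are unsuccessful. By Lemma 4.1 at most $2\chi$ rounds are successful. A round has at most $Q\Lambda=O(n\chi^8)$ moves, so there are $O(n\chi^9)$ moves in all. Finally,

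$$\log(1/\delta)=O\big(\log(2/\rho)+n\log2n\chi\big).$$

Now (5) gives (c). ∎

## 5. NEGATIVE RESULT

### 5.1 Operators that Require of the Order of $\chi\log(1/\rho)$ Evaluations.

**Theorem 5.1:** *Fix any $n$ and any norm on $\mathbb R^n$. Let $\chi\ge3$, $\rho\le1/24$ and $\ell=\lfloor(\chi+1)/4\rfloor$. Consider any algorithm, possibly randomized, that makes at most $E$ evaluations. There are an operator satisfying (1), with a convex subdivision into at most $\chi$ cells, and a selection $T'(x)\in\Theta(x)$, for which the algorithm outputs $\bar x$ with probability at most*

$$4^E(24\rho)^\ell.$$

*In particular, if $\rho\le10^{-3}$, an algorithm that solves all these problems makes at least $\frac1{60}\chi\log_2(1/\rho)$ expected evaluations in the worst case.*

**Proof.** We first take $n=1$.

- **Definition of the operators.**

Let $B=\lfloor1/(6\rho)\rfloor$, so that $B\ge4$ and $B\ge1/(12\rho)$. We construct intervals $I_i=[c_i-w_i,\,c_i+w_i]$ for $0\le i\le\ell$, starting from $I_0=[-1,1]$.

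Let $I_i'$ be the middle half of $I_i$. Divide it into $B$ equal intervals and choose one of them as $I_{i+1}$. Then $w_{i+1}=w_i/(2B)$, and there are $B^\ell$ possible constructions.

For $0\le i<\ell$, define $f$ on $I_i'\setminus\operatorname{int}I_{i+1}$ by

$$f(x)=\begin{cases}\rho(x-c_i-w_i)&\text{to the left of }\operatorname{int}I_{i+1},\\ \rho(x-c_i+w_i)&\text{to the right of }\operatorname{int}I_{i+1}.\end{cases}$$

For $i=0$, use these formulas on the two whole half-lines. Complete $f$ by affine interpolation on $I_\ell$ and on the two components of each $I_i\setminus I_i'$, $1\le i<\ell$.

At the endpoints of $I_i$, $i\ge1$, the modulus of $f$ lies in $[B\rho w_i,\,3B\rho w_i]$. At the endpoints of $I_i'$, $i<\ell$, it equals $\frac32\rho w_i$. The values are negative on the left and positive on the right.

The interpolated slopes therefore lie in $[(2B-3)\rho,\,6B\rho]$ on $I_i\setminus I_i'$, and in $[B\rho,\,3B\rho]$ on $I_\ell$. All slopes of $f$ are thus in $[\rho,1]$.

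It follows that $Tx=x-f(x)$ satisfies (1), has at most $4\ell-1\le\chi$ cells, and has its fixed point in $\operatorname{int}I_\ell$. Different constructions have different fixed points. At a kink, let $T'$ be the one-sided derivative on the side away from $\bar x$.

- **Effect of an algorithm on these operators.**

The *depth* of $x$ is the largest $i\ge1$ with $x\in\operatorname{int}I_i$, or $0$ if there is none. If $x$ has depth $i$, the result of an evaluation at $x$ is determined by $I_1,\dots,I_i$ and by the side of $\bar x$ on which $x$ lies.

Consider a deterministic algorithm, and let $D$ be the largest depth reached so far. For each evaluation, record the increase of $D$ and one bit for the side.

This record determines the whole run, by induction. The earlier answers determine the next point $x$. If $D$ increases, then $x$ and the new value of $D$ determine $I_1,\dots,I_D$. In all cases these intervals and the bit determine the answer.

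The increases are $E$ nonnegative integers with sum at most $\ell$. So there are at most

$$\binom{E+\ell}{\ell}2^E\le2^\ell4^E$$

records, and at most that many outputs. For a uniformly chosen construction, the probability of success is at most

$$4^E(2/B)^\ell\le4^E(24\rho)^\ell.$$

Averaging over the random choices extends this bound to randomized algorithms.

- **Higher dimensions.**

Choose a vector $v$ and a linear functional $\phi$ with $\|v\|=\|\phi\|_*=\phi(v)=1$. The operator $x\mapsto T(\phi(x))\,v$ satisfies (1), its cells are slabs or half-spaces, and its fixed point is $\bar xv$. One evaluation of it is simulated by one evaluation of $T$, so the same bound holds.

- **Expected number of evaluations.**

Let $\bar E$ be the worst-case expectation. By Markov's inequality, the algorithm succeeds within $\lfloor2\bar E\rfloor$ evaluations with probability at least $1/2$. Hence

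$$4\bar E\ge\ell\log_2\frac1{24\rho}-1.$$

For $\rho\le10^{-3}$, this logarithm exceeds both $5$ and $\frac12\log_2(1/\rho)$. Since $\ell\ge\chi/6$, the last assertion follows. ∎

## CONCLUSIONS

For contractions of known factor $1-\rho$ in an arbitrary norm, we have established the following.

- Algorithm A3 has the global, quadratic and finite convergence properties of the algorithms of [7].
- For fixed $n$ and $\chi\ge3$, the worst-case number of evaluations needed to solve a polyhedral problem exactly is of order $\chi\log(1/\rho)$ as $\rho\to0$, with absolute constants. This holds for deterministic and for randomized algorithms.
- In the convex case, with $\chi\ge3$, the random version of A3 is optimal up to an absolute constant as soon as $\rho\le\min(10^{-3},1/(n\chi))$.

We have not shown that the terms independent of $\rho$ in Theorem 4.3 are optimal. The results concern evaluations in exact arithmetic, and we have made no attempt to optimize the constants or to study rounding errors.
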